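\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Nc}{\overline{\mathcal N}}

\title{Exact Resilient Average Consensus under Link Failures and Collusion:
Tight Graph Conditions with Trusted Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average consensus in undirected broadcast networks with malicious nodes and random link failures. Zheng, He, He, Zhao and Fang obtained the average in expectation when misbehaving nodes are nonadjacent and their errors follow a fixed distribution. We keep two features of their model: a reliable first exchange of initial states, and a trusted mechanism that isolates reported neighbors. We allow malicious nodes to be adjacent, to collude, to adapt and to stay silent, but not to foresee link failures, which may affect the two directions of a link separately. For a known graph and any family of possible malicious sets, we give a necessary and sufficient condition for reaching the exact average with probability one. If malicious nodes are nonadjacent and the other nodes are connected, two-hop knowledge of the graph and one real number per packet suffice. Against at most $f$ malicious nodes, $(f+1)$-connectivity and minimum degree $2f-1$ suffice, and for $f\ge3$ this degree bound cannot be lowered. If links are reliable, or an arbitrarily small failure probability is allowed, $(f+1)$-connectivity alone is necessary and sufficient on known graphs with at least $f+2$ nodes.
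\end{abstract}

\section{INTRODUCTION}

Averaging is a basic step in distributed estimation and control. In a wireless network it faces two obstacles: packets are lost, and some nodes do not follow the protocol. Losses alone can be overcome with running sums \cite{HVD}. The combination is harder, because a loss can hide a misbehavior and a misbehaving node can imitate a loss.

Earlier work on misbehaving nodes falls into two groups. The first masks them by redundancy. Algorithms that discard extreme values give agreement in robust graphs \cite{LeBlanc}, and almost sure agreement is possible under random link failures \cite{Rezaee}, but the limit need not be the average. Exact values can be recovered by certified propagation in strongly robust graphs \cite{Dibaji}, or along disjoint paths. For the latter, the threshold against $f$ adversaries is connectivity $2f+1$, with point-to-point links \cite{Dolev}, with broadcast \cite{SH} and with lossy links \cite{BFT}.

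The second group detects misbehaving nodes and removes them. Hadjicostis and Dom\'inguez-Garc\'ia \cite{HD} do this over reliable links, using trust assessments or messages from two-hop neighbors. Other schemes rely on a trusted mechanism, such as mobile agents, that turns a local detection into an isolation. With this mechanism, Zheng et al.\ \cite{Zheng} (see also \cite{Fang}) treat misbehaving nodes that are pairwise nonadjacent. Their D-DCC algorithm reaches the exact average over reliable links. Under link failures, their S-DCC algorithm is correct in expectation, with a variance bound, when the errors follow a fixed distribution \cite[Theorem 2]{Zheng}. Yuan and Ishii \cite{YI21,YI24} admit adjacent malicious nodes over reliable links. With the trusted mechanism, they require an $(f+1)$-connected graph in which every two neighbors have $f-1$ common neighbors. They also give a scheme without the mechanism for denser graphs.

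These results do not settle whether the exact average can be reached under link failures, or which graphs are needed when adversaries collude. We answer both questions for synchronous undirected broadcast networks with trusted isolation, a reliable first exchange, and adversaries that cannot foresee link failures.

\begin{itemize}
\item For a known graph and any family of possible malicious sets, we determine when the exact average can be reached with probability one (Theorem~\ref{thm:main}). Our watched-relay consensus (WRC) algorithm converges exponentially and uses no statistical model of the attack. The converse covers all algorithms. It uses failures that affect the two directions of a link independently.
\item For nonadjacent malicious nodes whose removal leaves the graph connected, a local variant, L-WRC, strengthens the conclusion of \cite[Theorem 2]{Zheng} from equality in expectation to almost sure equality (Theorem~\ref{thm:local}). A packet holds one real number and one identifier.
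\item Against at most $f$ malicious nodes in a known graph with at least $f+2$ nodes, a timed variant, T-WRC, needs only $(f+1)$-connectivity, which is necessary (Theorem~\ref{thm:timed}). No common neighbors are required. The success probability is one over reliable links and at least $1-\delta$ otherwise, for any chosen $\delta>0$. Probability one under link failures is guaranteed by minimum degree $2f-1$, and in triangle-free graphs this degree is necessary (Corollary~\ref{cor:total}).
\end{itemize}

Several ingredients are borrowed. Letting a node overhear its successor is the watchdog idea of \cite{Marti}; it also underlies two-hop detection \cite{Zheng,YI21} and fault identification under local broadcast \cite{KNV}. The decaying error tolerance comes from \cite{Zheng}, general families of adversaries from \cite{HM}, and the duplication of processes in impossibility proofs from \cite{FLM}. A gap between small and zero error probability is known for message transmission in a different broadcast model, with secret randomness \cite{FW}.

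Section 2 states the model and the graph condition. Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 gives examples, and Section 6 concludes.

\emph{Notation:} $\G-F$ is the graph $\G$ with the node set $F$ deleted. An edge lies \emph{inside} $F$ if both of its ends are in $F$, and it \emph{meets} $F$ if at least one is. A walk may repeat nodes and may have length zero.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Network Model}
Let $\G=(\V,\mathcal E)$ be a connected undirected graph with $\V=\{1,\dots,N\}$ and $N\ge2$. Node $i$ has neighbor set $\Nb_i$, and $\Nc_i=\Nb_i\cup\{i\}$. Its state at time $k$ is $x_i(k)\in\mathbb R$. Nodes know $\G$ unless stated otherwise.

As in the initialization of \cite{Zheng}, every node of $\Nc_u$ learns $x_u(0)$ at time $0$. At each time $k\ge1$, a node may broadcast one packet. A neighbor $j$ receives the packet of $i$, together with the identity of $i$, if the link $i\to j$ is up. A receiver cannot tell a failed link from a silent sender, and a sender is not told who received its packet.

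\begin{assumption}\label{as:link}
There is $p\in(0,1]$ such that each link $i\to j$ is up at time $k$ with conditional probability at least $p$, given the whole past and all packets sent at time $k$.
\end{assumption}

This includes independent failures, whether they affect one direction or both, and many correlated ones.

\subsection{Misbehavior Model}
Fix known constants $\alpha\ge0$ and $\rho\in(0,1)$. A \emph{normal} node follows the algorithm. A \emph{faulty} node also follows it, except that each real number it broadcasts at time $k\ge1$ may be wrong by at most $\alpha\rho^k$. Normal and faulty nodes are called \emph{cooperative}. Any number of them may be faulty.

The other nodes are \emph{malicious} and form an unknown set $M$. They know the graph, the algorithm, all initial states and the whole past. They may collude, randomize, and broadcast anything or nothing. We assume only that $M\in\F$, where $\F$ is a known nonempty family of node sets, closed under taking subsets. The main example is $\F_f=\{F\subseteq\V:|F|\le f\}$.

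\begin{assumption}\label{as:iso}
A cooperative node may report a neighbor. That neighbor is then isolated: it sends nothing more, and its identity is announced to all nodes before the next time step. Malicious nodes cannot use this mechanism against cooperative nodes.
\end{assumption}

This is the isolation mechanism of \cite[Assumption 3]{Zheng}, with the announcement made explicit as in \cite[Assumption 3]{YI24}.

\subsection{Problem of Interest}
Let $\V_r$ be the set of nodes that are never isolated. A run \emph{succeeds} if no cooperative node is isolated and
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}x_v(k)=\frac1{|\V_r|}\sum_{u\in\V_r}x_u(0)\qquad\text{for all }v\notin M .
\end{equation}
The right side is the target value of \cite{Zheng}. A malicious node that escapes isolation contributes only the state it announced at time $0$. An algorithm \emph{achieves resilient average consensus with probability $q$} if a run succeeds with probability at least $q$, for every $M\in\F$, every initial vector, every behavior of the faulty and malicious nodes, and every link process satisfying Assumption~\ref{as:link} with the given $p$.

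\begin{definition}
A \emph{$u$-walk} is a walk $(w_0,\dots,w_\ell)$ with $w_0\in\Nc_u$. It is \emph{$F$-watched} if none of its edges lies inside $F$ and, in case $w_0\in F$, the node $w_0$ has a neighbor in $\Nc_u\setminus F$. It is a \emph{certificate} for $(F_1,F_2)$ if it is $F_1$-watched and $F_2$-watched and none of its edges meets both $F_1$ and $F_2$.
\end{definition}

\begin{definition}
The graph $\G$ is \emph{$\F$-watchable} if, for all $F_1,F_2\in\F$, all $u\in\V$ and all $v\notin F_1\cup F_2$, some $u$-walk ending at $v$ is a certificate for $(F_1,F_2)$.
\end{definition}

Given $F_1$ and $F_2$, we always write
\[
C=F_1\cap F_2,\qquad A_\tau=F_\tau\setminus C\quad(\tau=1,2),\qquad H=\V\setminus(F_1\cup F_2).
\]
Let $\G^\circ$ be the graph on $\V\setminus C$ formed by the edges of $\G-C$ that meet $H$. A $u$-walk ending in $H$ is a certificate exactly when it is a walk in $\G^\circ$ whose first node either lies in $H$, or lies in some $A_\tau$ and has a neighbor in $\Nc_u\setminus F_\tau$. In particular, a certificate can be shortened to a path.

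\section{DETECTION AND RELAY DESIGN}

Instead of estimating unobserved errors, we relay the initial states repeatedly and let each relay be checked by its predecessor. A node that has nothing to relay sends the position of the gap. On a watched walk, an adversary can then block a value, but only by disclosing an edge that it touches.

\subsection{Transmission Scheme}
Time is divided into epochs $e=1,2,\dots$. Epoch $e$ starts at time $k_e$ and has $L$ blocks of $r_e^2$ steps each, where $r_e=r_0+e$ and $r_0\ge1$ is an integer. Within epoch $e$ we write $\beta=\alpha\rho^{k_e}$.

A \emph{symbol} is a real number or one of the tokens $\bot_1,\dots,\bot_L$. Two symbols are \emph{$\gamma$-close} if they are real numbers at distance at most $\gamma$, or are the same token. A packet carries labeled symbols, at most one per label. Malformed entries are ignored. A cooperative node repeats its packet throughout a block.

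At the end of a block, a receiver considers each neighbor and each label. It \emph{accepts} the first received symbol $z$, if any, such that at least $r_e$ packets received from that neighbor in the block carry a symbol $2\beta$-close to $z$ under that label.

\subsection{Detection Strategies \& WRC Algorithm}
For each $u$, fix a finite set $\PP_u$ of $u$-walks of length at most $L$, closed under taking prefixes. In each epoch, the last node of $P\in\PP_u$ stores a symbol $z(u,P)$. Let $P^-$ denote $P$ without its last node.

Suppose that in block $t+1$ node $j$ receives from $w_t$ a symbol $z$ with label $(u,P)$, where $P=(w_0,\dots,w_t)\in\PP_u$.
\begin{itemize}
\item \emph{Detection Strategy I.} If $t=0$ and $j\in\Nc_u$, then $j$ reports $w_0$ unless $z$ is $2\beta$-close to $x_u(0)$.
\item \emph{Detection Strategy II.} If $t\ge1$ and $j=w_{t-1}$, then $j$ reports $w_t$ unless $z=\bot_t$ or $z$ is $2\beta$-close to $z(u,P^-)$.
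\end{itemize}

On a walk $(w_0,\dots,w_\ell)$, the token $\bot_t$ \emph{blames} $F$ if $t\le\ell$ and the edge $w_{t-1}w_t$ meets $F$. A pair $(F,y)$ with $F\in\F$, $v\notin F$ and $y\in\mathbb R$ is \emph{consistent for $u$ at $v$} if, for every $F$-watched $P\in\PP_u$ ending at $v$, the symbol $z(u,P)$ is $4L\beta$-close to $y$ or blames $F$.

For WRC, suppose that $\G$ is $\F$-watchable. Take $L=N$, and let $\PP_u$ contain a certificate ending at $v$ for all $F_1,F_2\in\F$ and $v\notin F_1\cup F_2$.

\begin{algo}[WRC]\label{alg:wrc}
In every epoch, node $v$ does the following.
\begin{enumerate}
\item Set $z(u,(v))=x_u(0)$ whenever $(v)\in\PP_u$.
\item In block $t=1,\dots,L$, broadcast each stored $z(u,P)$ with $P$ of length $t-1$, under the label $(u,P)$. Apply Strategies I and II to every received packet.
\item At the end of block $t$, consider each $P=(w_0,\dots,w_t)\in\PP_u$ with $w_t=v$. Let $z(u,P)$ be the symbol accepted from $w_{t-1}$ under the label $(u,P^-)$, or $\bot_t$ if there is none.
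\item At the end of the epoch, choose for each $u$ a consistent pair $(F,y)$, if one exists, and take $y$ as the estimate of $x_u(0)$.
\end{enumerate}
For $k\ge1$, the state $x_v(k)$ is the mean of the latest estimates, initially zero, over the nodes not isolated at time $k$.
\end{algo}

To be definite, Step 4 takes the first feasible $F$ in a fixed order, and then the feasible $y$ of least absolute value. The algorithm does not use $p$.

\subsection{L-WRC Algorithm}
If malicious nodes are nonadjacent, routes need not be planned. A node then needs to know only $N$ and the neighbor lists of itself and its neighbors. Take $L=N^2$, and give each source $u$ a stage of $N$ blocks.

\begin{algo}[L-WRC]
The stage of $u$ runs as follows.
\begin{enumerate}
\item At first, the nodes of $\Nc_u$ hold $x_u(0)$, and those of $\Nb_u$ have parent $u$. The other nodes hold nothing.
\item Each node $i\ne u$ that holds a number at the start of a block broadcasts it, with its parent as the label. Receivers ignore tokens and labels outside $\Nb_i$.
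\item A node $j$ that receives from $i$ a number $z$ labeled $j$ reports $i$, unless $j$ held a number $2\beta$-close to $z$ at the start of the block.
\item A node that holds nothing and accepts a number from some neighbor adopts one such number, and takes its sender as parent.
\end{enumerate}
The number held at the end of the stage, if any, is the new estimate of $x_u(0)$. States are formed as in WRC.
\end{algo}

\subsection{T-WRC Algorithm}
WRC never reports silence, because silence may be caused by link failures. If a small risk is acceptable, timeouts become available and the following paths are enough.

\begin{lemma}\label{lem:paths}
Let $\G$ be $(f+1)$-connected and $F_1,F_2\in\F_f$. Any two nodes outside $C$ are joined by a path that avoids $C$ and has no edge inside $F_1$ or inside $F_2$.
\end{lemma}

\begin{proof}
Otherwise $\V\setminus C$ splits into nonempty sets $X$ and $Y$ such that every edge between them lies inside $F_1$ or inside $F_2$. Put $X_\tau=X\cap F_\tau$ and $Y_\tau=Y\cap F_\tau$. These four sets are disjoint.

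Suppose that $X_2$ or $Y_2$ is empty. Then all edges between $X$ and $Y$ lie inside $F_1$. Since $\G-F_1$ is connected, one of $X,Y$ is contained in $F_1$. A node of that part has all its neighbors in $F_1$, although its degree exceeds $f$. The same argument applies to $X_1$ and $Y_1$, so all four sets are nonempty.

Now $X_1\cup Y_2$ meets every edge between $X$ and $Y$, so $C\cup X_1\cup Y_2$ separates $X_2$ from $Y_1$. Likewise $C\cup X_2\cup Y_1$ separates $X_1$ from $Y_2$. The sizes of these two separators add up to $|F_1|+|F_2|\le2f$. One of them has at most $f$ nodes, a contradiction.
\end{proof}

Fix such a path $Q(a,b;F_1,F_2)$ from $a$ to $b$ for every choice of arguments, and call these paths \emph{basic}. Take $L=2N$. Let $\PP_u$ consist of the prefixes of all concatenations of two basic paths, the first of which starts at $u$. Since all degrees exceed $f$, a walk starting at $u$ is $F$-watched, for $F\in\F_f$, exactly when it has no edge inside $F$.

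\begin{algo}[T-WRC]
Let $I$ be the set of isolated nodes at the start of the epoch. Only walks that avoid $I$ are used or considered below. Call $F\in\F_f$ a \emph{candidate for $u$} if $I\subseteq F$ and $u\notin F$.
\begin{enumerate}
\item Run Steps 1--3 of WRC. A node that would store a token reports its predecessor on that walk. If any node is isolated, all nodes abandon the epoch and wait for the next one.
\item \emph{Detection Strategy III.} In one extra step after the $L$ blocks, node $b$ reports its neighbor $u\notin I$ unless there is a candidate $F$ for $u$ such that $z(u,P)$ is $4L\beta$-close to $x_u(0)$ for all $F$-watched $P\in\PP_u$ ending at $b$.
\item For each $u\notin I$, node $v$ looks for a candidate $F$ for $u$ and a number $y$ such that $z(u,P)$ is $8L\beta$-close to $y$ for all $F$-watched basic paths $P$ from $u$ to $v$. If it finds them, $y$ is its new estimate of $x_u(0)$.
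\end{enumerate}
States are formed as in WRC.
\end{algo}

\section{PERFORMANCE ANALYSIS}

We begin with a lemma common to the three algorithms. A packet of a malicious node is a \emph{lie} if some cooperative neighbor, on receiving it, would report the sender under Strategy I or II, or under Step 3 of L-WRC. Epoch $e$ is \emph{good} if every link is up at least $r_e$ times in each block, and each malicious node tells fewer than $r_e$ lies during the epoch.

\begin{lemma}\label{lem:good}
Under Assumptions~\ref{as:link} and~\ref{as:iso}, the following hold.
\begin{enumerate}
\item[(a)] Epoch $e$ fails to be good with probability at most
\[
q_e=2|\mathcal E|Lr_e(1-p)^{r_e}+N(1-p)^{r_e-1}.
\]
\item[(b)] A symbol accepted from a cooperative node is $\beta$-close to the symbol which that node holds. In a good epoch, if a cooperative node broadcasts under a label throughout a block, each cooperative neighbor accepts a symbol under that label.
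\item[(c)] In a good epoch, a symbol accepted from a malicious node is $2\beta$-close to a symbol that this node sent, in the same block and under the same label, in a packet that is not a lie.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cut a block into $r_e$ intervals of $r_e$ steps. By Assumption~\ref{as:link}, a given link is down throughout a given interval with probability at most $(1-p)^{r_e}$. A union bound gives the first term.

Whether a packet is a lie, and which cooperative neighbors would object to it, is determined before the links of that step are drawn. So at each lie, the sender escapes isolation with conditional probability at most $1-p$. To tell $r_e$ lies, it must escape $r_e-1$ times. This gives the second term.

(b) All copies sent by a cooperative node are $\beta$-close to its own symbol, and hence $2\beta$-close to each other.

(c) The accepted symbol is supported by at least $r_e$ packets, and fewer than $r_e$ of them are lies.
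\end{proof}

The sum $\sum_e q_e$ is finite, tends to zero as $r_0\to\infty$, and equals zero if $p=1$. By the Borel--Cantelli lemma, almost surely all but finitely many epochs are good.

\subsection{Analysis of WRC}

\begin{lemma}\label{lem:safe}
Strategies I and II never cause a cooperative node to report a cooperative node.
\end{lemma}

\begin{proof}
A cooperative $w_0$ sends a number $\beta$-close to $x_u(0)$. If $w_{t-1}$ and $w_t$ are cooperative, then $w_t$ stores $\bot_t$ or a symbol $\beta$-close to $z(u,P^-)$. Its own transmission adds an error of at most $\beta$.
\end{proof}

\begin{lemma}\label{lem:relay}
Suppose that Steps 1--3 of WRC are completed along $P=(w_0,\dots,w_\ell)\in\PP_u$ in a good epoch, that no cooperative node has been isolated, and that $w_\ell\notin M$. For $w_t\notin M$, write $z_t=z(u,(w_0,\dots,w_t))$.
\begin{enumerate}
\item[(a)] If $w_s\notin M$ and $(w_s,\dots,w_\ell)$ has no edge inside $M$, then $z_\ell$ is $4(\ell-s)\beta$-close to $z_s$ or blames $M$.
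\item[(b)] If $P$ is $M$-watched, then $z_\ell$ is $4\ell\beta$-close to $x_u(0)$ or blames $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $\ell$, the case $\ell=s$ being trivial. A token that blames $M$ on a prefix of $P$ also blames $M$ on $P$.

If $w_{\ell-1}\notin M$, then $z_\ell$ is $\beta$-close to $z_{\ell-1}$ by Lemma~\ref{lem:good}(b), and the induction hypothesis applies.

If $w_{\ell-1}\in M$, then $\ell-2\ge s$ and $w_{\ell-2}\notin M$. If nothing is accepted, $z_\ell=\bot_\ell$ blames $M$. Otherwise, by Lemma~\ref{lem:good}(c), $z_\ell$ is $2\beta$-close to a symbol that would pass Strategy II at $w_{\ell-2}$. Then either $z_\ell=\bot_{\ell-1}$, which blames $M$, or $z_\ell$ is $4\beta$-close to $z_{\ell-2}$ and the induction hypothesis applies.

(b) If $w_0\notin M$, use (a) with $s=0$. Otherwise $\ell\ge1$, $w_1\notin M$, and a cooperative neighbor of $w_0$ applies Strategy I. By Lemma~\ref{lem:good}(c), $z_1$ is $\bot_1$ or is $4\beta$-close to $x_u(0)$. Now use (a) with $s=1$.
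\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:link} and~\ref{as:iso} hold, and let the nodes know $\G$ and $\F$.
\begin{enumerate}
\item[(a)] If $\G$ is $\F$-watchable, then WRC achieves resilient average consensus with probability one, for every $p\in(0,1]$. Almost surely, the error in \eqref{eq:goal} is $O(\lambda^k)$ for every $\lambda\in(\rho,1)$, and it is zero after a finite time if $\alpha=0$.
\item[(b)] If $\G$ is not $\F$-watchable and $p<1$, then no deterministic or randomized algorithm achieves resilient average consensus with probability one. This holds even if there are no faulty nodes and every directed link is up independently with probability $p$ at each time.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:safe}, no cooperative node is isolated. Fix a good epoch $e$, a node $v\notin M$ and a node $u$. By Lemma~\ref{lem:relay}(b), the pair $(M,x_u(0))$ is consistent for $u$ at $v$. So $v$ selects some consistent pair $(F,y)$.

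The set $\PP_u$ contains a certificate $P$ for $(M,F)$ ending at $v$. If $z(u,P)$ were a token, it would blame both $M$ and $F$, and an edge of $P$ would meet both sets. Hence $z(u,P)$ is a real number, $4N\beta$-close to both $x_u(0)$ and $y$. It follows that
\[
|y-x_u(0)|\le8N\alpha\rho^{k_e}.
\]
There are finitely many isolations, and almost surely finitely many epochs that are not good. So, for all large $e$, the error in \eqref{eq:goal} during epoch $e+1$ is at most $8N\alpha\rho^{k_e}$. Since $k_{e+2}/k_e\to1$, all the claims follow.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that no $u$-walk ending at $v\in H$ is a certificate for $(F_1,F_2)$. Let $S$ be the component of $v$ in $\G^\circ$, and let $D=\V\setminus(C\cup S)$. Then:
\begin{enumerate}
\item[(P1)] Every edge between $S$ and $D$ has both ends in $A_1\cup A_2$.
\item[(P2)] Every node of $S\cap\Nc_u$ lies in some $A_\tau$ and has no neighbor in $\Nc_u\setminus F_\tau$.
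\end{enumerate}
If $D\cap H\ne\emptyset$, replace $u$ by a node of $D\cap H$. By (P1) we then have $S\cap\Nc_u=\emptyset$, so (P2) remains true. We may therefore also assume:
\begin{enumerate}
\item[(P3)] $S\cap\Nc_u=\emptyset$ or $D\cap H=\emptyset$.
\end{enumerate}
Assume that some algorithm succeeds with probability one. Let $x^1$ be the zero vector, and let $x^2$ equal $1$ at $u$ and $0$ elsewhere.

\emph{Step 1: An auxiliary system $\Sigma$.}
For $\tau=1,2$ and $i\notin F_\tau$, create a process $i^\tau$. It runs the algorithm of node $i$ with the initial data given by $x^\tau$. For $i\in S\cap H$, identify $i^1$ with $i^2$. Each $j\in S$ then has exactly one process, denoted $j^*$. In place of its neighbor $j$, the process $i^\tau$ listens to
\[
j^*\ \text{ if }j\in S,\qquad j^\tau\ \text{ if }j\in D\setminus F_\tau,\qquad\text{nobody otherwise}.
\]
The identification is legitimate: a node of $S\cap H$ has no neighbor in $D$ by (P1), and it lies outside $\Nc_u$ by (P2). Each listening link is up independently with probability $p$ at each time. Reports made in $\Sigma$ have no effect.

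\emph{Step 2: Two executions.}
In the execution $R_\tau$, let $M=F_\tau$ and $x(0)=x^\tau$. Each normal node $i$ plays the part of $i^\tau$. The adversary simulates all other processes and their incoming links. Each $j\in S\cap F_\tau$ broadcasts the packets of $j^*$, and the other malicious nodes are silent. This strategy uses only past packets. Until the first report, $R_\tau$ evolves as $\Sigma$.

\emph{Step 3: Almost surely, no report is made in $\Sigma$.}
Otherwise, let $k$ be the first time at which a report has positive probability. By symmetry, assume that a process $a^1$, with $a\notin F_1$, reports a neighbor $m$ at time $k$ with positive probability.

In each case below we give an execution in which $a$ and $m$ are normal, and we condition on certain links being down up to time $k$. This event has positive probability because $p<1$. It concerns only links that do not serve as listening links of $\Sigma$. Under the conditioning, induction on time shows that the execution reproduces $\Sigma$ up to time $k$. Hence the normal node $m$ is isolated with positive probability, a contradiction.

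\textbf{Case 1:} $m\notin F_1$. Use $R_1$, without conditioning.

\textbf{Case 2:} $m\in F_1\setminus S$. This node is silent in $R_1$. Change $R_1$ by making $m$ normal, and let all links to and from $m$ be down. The other nodes see no change unless $m$ makes a report. Almost surely it makes none. Indeed, $m$ has the same view with positive probability when $M=\emptyset$, where any report is a failure.

\textbf{Case 3:} $m\in F_1\cap S$ and $m\notin\Nc_u$. Then $m\in A_1$. Change $R_1$ by making $m$ normal. Its initial data are the same under $x^1$ and $x^2$, so it can play $m^*=m^2$. By (P1), its neighbors in $D$ lie in $A_1\cup A_2$. Let each malicious $j\in D\cap A_1$ now broadcast the packets of $j^2$. Let the links from $D\cap A_1$ to $\V\setminus F_1$, and those from $D\cap A_2$ to $m$, be down. Every normal node then hears what its process hears in $\Sigma$.

\textbf{Case 4:} $m\in F_1\cap S\cap\Nc_u$. Then $m\in A_1$, and (P2) gives $a\notin\Nc_u$. By (P3), $D\cap H=\emptyset$, so every node outside $C$ has exactly one process. Take $M=F_2\setminus\{a\}$ and $x(0)=x^2$. Each $i\notin F_2$ plays $i^2$. Node $a$ plays $a^1$, which is possible because $a\notin\Nc_u$. The malicious nodes of $A_2$ broadcast the packets of their simulated processes, and those of $C$ are silent. For each normal $i$, let the link $j\to i$ be down whenever the process of $i$ listens to nobody in place of $j$. Again every normal node hears what its process hears in $\Sigma$.

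All malicious sets used here belong to $\F$, which is closed under taking subsets.

\emph{Step 4: Conclusion.}
By Step 3, both $R_1$ and $R_2$ evolve as $\Sigma$ forever, and $\V_r=\V$ almost surely. Node $v$ is normal in both and plays $v^*$. Its state must therefore converge almost surely both to $0$ and to $1/N$, which is impossible.
\end{proof}

For a bound on the total number of malicious nodes, the condition can be related to connectivity and degree.

\begin{corollary}\label{cor:total}
Let $\F=\F_f$ with $f\ge1$ and $N\ge f+2$, and let $p<1$. In the setting of Theorem~\ref{thm:main}, resilient average consensus with probability one is
\begin{enumerate}
\item[(a)] achievable if $\G$ is $(f+1)$-connected and each node either has degree at least $2f-1$ or shares at least $f-1$ neighbors with each of its neighbors;
\item[(b)] achievable on a triangle-free graph if and only if that graph is $(f+1)$-connected and has minimum degree at least $2f-1$.
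\end{enumerate}
\end{corollary}

\begin{proof}
(a) Suppose that no $u$-walk ending at $v\in H$ is a certificate for $(F_1,F_2)$, and let $S$ be the component of $v$ in $\G^\circ$. Property (P2) holds as before. By Menger's theorem, any $h\in H\setminus\{v\}$ is joined to $v$ by $f+1$ internally disjoint paths. Since $|F_1|+|F_2|<2(f+1)$, one of these paths $P$ satisfies
\begin{equation}\label{eq:menger}
|P\cap F_1|+|P\cap F_2|\le1 .
\end{equation}
This path lies in $\G^\circ$. Thus $H\subseteq S$, and (P2) gives $\Nc_u\subseteq F_1\cup F_2$.

Call a node of $F_1\cup F_2$ \emph{exposed} if it has a neighbor in $H$. Exposed nodes outside $C$ belong to $S$. By (P2), a node of $\Nc_u\cap A_\tau$ with a neighbor in $\Nc_u\setminus F_\tau$ is not exposed.

Suppose that $u$ has degree at least $2f-1$. Then $F_1$ and $F_2$ partition $\Nc_u$ into two sets of size $f$. Say $u\in F_1$. Every node of $F_2$ is adjacent to $u$, so none is exposed. Hence $F_1$ separates $F_2$ from $v$, contrary to $(f+1)$-connectivity.

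Suppose instead that $u$ shares $f-1$ neighbors with each neighbor. Then $|\Nc_a\cap\Nc_u|\ge f+1$ for all $a\in\Nc_u$, so no node of $\Nc_u\setminus C$ is exposed. The number of exposed nodes is therefore at most
\[
|F_1\cup F_2|-|\Nc_u|+|C|\le2f-(f+2)<f .
\]
Node $u$ is not exposed, so the exposed nodes separate $u$ from $v$. This is again a contradiction. Thus $\G$ is $\F_f$-watchable, and Theorem~\ref{thm:main}(a) applies.

(b) Sufficiency follows from (a). For necessity we use Theorem~\ref{thm:main}(b). If a set $Z$ of at most $f$ nodes separates $u$ from $v$, then every $u$-walk ending at $v$ meets $Z$, so none is a certificate for $(Z,Z)$.

Now let $\G$ be $(f+1)$-connected and triangle-free, and let $u$ have degree at most $2f-2$. Split $\Nb_u$ into two sets of size at most $f-1$, and add $u$ to each to obtain $F_1$ and $F_2$. A neighbor of $u$ has another neighbor $v$, and $v\notin\Nc_u=F_1\cup F_2$. A certificate ending at $v$ must avoid $u\in C$, so it starts in $\Nb_u=A_1\cup A_2$. The only neighbor of its first node in $\Nc_u$ is $u$, which lies in both $F_1$ and $F_2$. So no certificate exists.
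\end{proof}

\begin{remark}
For $\F_f$, the packets of WRC can be made polynomial in $N$, uniformly in $f$. Fix $f+1$ internally disjoint paths for every ordered pair of distinct nodes, and include the paths of length zero. Let $\PP_u$ consist of the prefixes of the $u$-walks formed by one such path, possibly preceded by one extra node. The first or second node of any certificate lies in $H$, and the part after that node can be replaced by a fixed path satisfying \eqref{eq:menger}. Step 4 still searches over $\F_f$.
\end{remark}

\subsection{Analysis of L-WRC}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:link} and~\ref{as:iso} hold. If no two malicious nodes are adjacent and $\G-M$ is connected, then a run of L-WRC succeeds with probability one, with the convergence rate of Theorem~\ref{thm:main}(a).
\end{theorem}

\begin{proof}
If a cooperative node has a cooperative parent, its number is $\beta$-close to the number held by the parent. Its transmissions are then $2\beta$-close to that number. So no cooperative node is reported.

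Consider the stage of $u$ in a good epoch. We claim that after $t$ blocks every number held by a cooperative node is $4t\beta$-close to $x_u(0)$. This is clear for $t=0$. Adopting a number from a cooperative neighbor adds an error of at most $\beta$. Suppose that a number is adopted from a malicious node $i$ under the label $j\in\Nb_i$. Node $j$ is cooperative, because malicious nodes are nonadjacent. By Lemma~\ref{lem:good}(c) and Step 3, the adopted number is $4\beta$-close to a number that $j$ held at the start of the block. The claim follows by induction.

The set $\Nc_u$ contains a cooperative node. For a cooperative $v\notin\Nc_u$, take a shortest path in $\G-M$ from $\Nc_u\setminus M$ to $v$. It starts in $\Nb_u$ and does not contain $u$. By Lemma~\ref{lem:good}(b), its node at position $t$ holds a number after $t$ blocks. So every cooperative node ends the stage with an estimate whose error is at most $4N\beta$. The rest is as in the proof of Theorem~\ref{thm:main}(a).
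\end{proof}

\begin{remark}
Nodes whose errors stay within the tolerance are cooperative here, so connectivity of $\G-M$ corresponds to the connectivity after isolation assumed in \cite{Zheng}. In \cite[Theorem 2]{Zheng}, the final deviation from the average has mean zero and bounded variance. In Theorem~\ref{thm:local} it is zero almost surely, also for adaptive attacks.
\end{remark}

\subsection{Analysis of T-WRC}

\begin{theorem}\label{thm:timed}
Let Assumptions~\ref{as:link} and~\ref{as:iso} hold. Let $\F=\F_f$ with $f\ge1$ and $N\ge f+2$, let $\delta\in(0,1)$, and let the nodes know $\G$, $f$ and $p$. Resilient average consensus with probability $1-\delta$ is achievable if and only if $\G$ is $(f+1)$-connected. In that case T-WRC achieves it whenever $r_0$ is so large that $\sum_eq_e\le\delta$. If $p=1$, T-WRC succeeds with probability one.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{lem:good}(a), it is enough to show that a run succeeds when all epochs are good.

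We first show, by induction on time, that no cooperative node is reported. Lemma~\ref{lem:safe} covers Strategies I and II. As long as an epoch is not abandoned, cooperative nodes hold only real numbers. By Lemma~\ref{lem:good}(b), a node with a cooperative predecessor then accepts a real number, and does not report that predecessor in Step 1. If the epoch reaches Step 2 and $u$ is cooperative, then $M$ is a candidate for $u$, because $I\subseteq M$. By Lemma~\ref{lem:relay}(b), this candidate passes Strategy III at every cooperative neighbor of $u$.

In all but finitely many epochs nobody is isolated. Fix such an epoch, a node $u\notin I$ and a cooperative node $v$. Node $u$ has a cooperative neighbor $b$, since its degree exceeds $f$. As $b$ does not report $u$, some candidate $F_b$ for $u$ passes Strategy III at $b$.

We claim that $(F_b,x_u(0))$ passes Step 3 at $v$. Let $P$ be an $F_b$-watched basic path from $u$ to $v$ that avoids $I$. The path $Q=Q(v,b;M,F_b)$ is defined because $v,b\notin M$, and it avoids $I\subseteq M\cap F_b$. The concatenation $PQ$ belongs to $\PP_u$ and is $F_b$-watched. Hence
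\[
|z(u,PQ)-x_u(0)|\le4L\beta .
\]
The path $Q$ has no edge inside $M$, so Lemma~\ref{lem:relay}(a) gives
\[
|z(u,PQ)-z(u,P)|\le4L\beta .
\]
These two bounds prove the claim.

Thus $v$ selects some pair $(F,y)$. Since $u\notin F$ and $v\notin M$, the path $P=Q(u,v;M,F)$ is defined. It avoids $I\subseteq M\cap F$, and it is both $M$-watched and $F$-watched. By Lemma~\ref{lem:relay}(b) and Step 3,
\[
|y-x_u(0)|\le|y-z(u,P)|+|z(u,P)-x_u(0)|\le12L\alpha\rho^{k_e}.
\]
Letting $e\to\infty$ gives \eqref{eq:goal}.

\emph{Necessity.} Let a set $Z$ of at most $f$ nodes separate $u$ from $v$. Let $M=Z$ be silent, and let all links be up. Take $x_u(0)=\xi$ and all other initial states zero. The behavior of the component of $v$ in $\G-Z$ is determined by its own random choices and by the record of who is isolated at which time. There are only countably many such records. So, for fixed random choices in that component, $x_v$ has only countably many possible limits. Success requires the limit $\xi/|\V_r|$. If $\xi$ is drawn uniformly from $[0,1]$, independently of those choices, the probability of success is therefore zero. Hence it is zero for some fixed $\xi$.
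\end{proof}

\begin{remark}
Table~\ref{tab} compares the methods that use trusted isolation. The weaker graph conditions have a cost. WRC and T-WRC need the whole topology and search over $\F$, and T-WRC uses $N^{O(f)}$ walks. The schemes of \cite{Zheng,YI24} and L-WRC are local. Also, \cite{YI24} excludes every node that deviates from the protocol, whereas we follow \cite{Zheng} and count every node that is not isolated, with its initial state.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Resilient averaging with trusted isolation. In the rows with nonadjacent malicious nodes, the remaining nodes must be connected.}
\label{tab}
\medskip
\begin{tabular}{llp{4.1cm}ll}
\hline
Method & Malicious nodes & Further graph condition & Links & Exact average\\
\hline
D-DCC \cite{Zheng} & nonadjacent & none & reliable & always\\
S-DCC \cite{Zheng} & nonadjacent & none & lossy & in expectation\\
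L-WRC & nonadjacent & none & lossy & almost surely\\
\cite{YI24} & at most $f$ & $(f+1)$-connected, $f-1$ common neighbors per edge & reliable & always\\
T-WRC & at most $f$ & $(f+1)$-connected (tight) & reliable & always\\
T-WRC & at most $f$ & $(f+1)$-connected (tight) & lossy & prob.\ $1-\delta$\\
WRC & any set in $\F$ & $\F$-watchable (tight) & lossy & almost surely\\
\hline
\end{tabular}
\end{table}

\section{EXAMPLES}

The Petersen graph is $3$-connected, $3$-regular and triangle-free. By Corollary~\ref{cor:total}, WRC reaches the exact average on it almost surely against any two malicious nodes, for every $p>0$. The two nodes may be adjacent, which \cite{Zheng} excludes. No two neighbors have a common neighbor, so the condition of \cite{YI21,YI24} fails. Methods based on connectivity $2f+1$ would need connectivity five.

The graph $K_{4,4}$ is $4$-connected, $4$-regular and triangle-free. Take $f=3$ and $p<1$. By Theorem~\ref{thm:timed}, the exact average can be reached with probability $1-\delta$ for every $\delta>0$. By Corollary~\ref{cor:total}(b), no algorithm reaches it with probability one. In the attack, one node falls silent, and two of its four neighbors act as if it had announced a different initial state. The remaining nodes cannot tell which pair is right. Nobody can safely isolate the silent node, since any finite silence may be due to link failures. The same holds for $K_{2f-2,2f-2}$ whenever $f\ge3$.

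\section{CONCLUSION}

With trusted isolation and a reliable first exchange, unforeseeable link failures need not make resilient averaging inexact. On a known graph, the exact average can be reached with probability one precisely when the graph is $\F$-watchable. Against $f$ colluding nodes, $(f+1)$-connectivity is the exact requirement once links are reliable or a small failure probability is accepted.

Three questions remain. The converse in Theorem~\ref{thm:main} uses failures that can affect a single direction, and a weaker condition may suffice if both directions always fail together. We do not know whether Theorem~\ref{thm:timed} can be attained at a cost polynomial in both $N$ and $f$. Finally, directed networks need another way to check relays, because a node there may not hear its successor.

\end{document}
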